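# A sharp threshold for Bayesian estimation of large-scale simulation models with one-step-ahead surrogates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Likelihood-free inference; Agent-based model; Vecchia approximation; Hidden Markov model; Simulation complexity

## Abstract

Large-scale simulation models have a very large internal state but are observed only through a few aggregates. Surrogate likelihoods for them typically condition each observation on a few lags, without any guarantee that this is adequate. We determine when it is adequate uniformly in the size of the model, and how much simulation Bayesian estimation requires. Suppose that the observations carry at most $C$ nats per period about the state, that correlations in the state decay like $r^k$, and let $R=2\ln(1/r)$. If $C<R$, a kernel surrogate with $O(\ln T)$ lags, trained on polynomially many runs, recovers the exact posterior from $T$ observations. If $C>R$, every finite number of lags loses $C-R$ nats per observation in the worst case. Every black-box estimation method then needs $e^{(C-R)T}$ simulation steps, to first order in the exponent, and this exponent is attained. The residual covariance of a trained one-step-ahead predictor gives a valid value of $C$.

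## 1. Introduction

Agent-based models (ABMs) follow thousands of agents in order to explain a handful of aggregate time series. Their likelihood is intractable and each run is costly, so they are increasingly estimated through surrogates trained on simulated data. These include kernel density estimates (Grazzini et al., 2017), neural networks (Platt, 2021; Tsampourakis and Elvira, 2026) and Gaussian process (GP) regression (Barde, 2024).

Barde (2024) estimates a large macroeconomic ABM from 1000 runs by training a one-step-ahead predictor. The associated regret bound concerns a first-order Markov, or Vecchia, approximation to the likelihood, and that paper stresses that the validity of the approximation itself is left open. The aggregates of an ABM are generally not Markov of any order, because the agents retain information that the aggregates do not show. Two questions follow. When does a modest number of lags suffice, however large the model? And when can any method estimate such a model from a modest amount of simulation?

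This paper shows that one threshold answers both. Observations add information about the hidden state at a rate $C$, and the dynamics erase it at a rate $R$. With $x_+=\max(x,0)$, the worst case over models of all sizes satisfies

$$\text{loss per observation that no finite lag removes}\;=\;(C-R)_+\;=\;\text{exponent of the simulation cost}.$$

Below the threshold the loss falls exponentially in the number of lags, and the cost is polynomial. No linearity, reversibility or continuity in the state is assumed.

Exponential loss of memory is classical for hidden Markov models under minorization or Dobrushin conditions (Birch, 1962; Atar and Zeitouni, 1997; Douc et al., 2009; McDonald and Yüksel, 2020). The constants in those conditions deteriorate with the number of agents, even for independent agents. The infinite-dimensional results of Tong and van Handel (2014) are qualitative. Whiteley (2021) obtains dimension-free rates for linear dynamics with log-concave likelihoods, while Kim and Mehta (2023) obtain rates from a Poincaré inequality for the filter itself. Here only the unconditioned dynamics are assumed to mix, and only in $L^2$.

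Two lines of work are closest to ours. First, Sharan et al. (2018) bound the loss from $k$ lags by $(\ln n)/k$ for $n$ hidden states. For an ABM this calls for a number of lags proportional to the number of agents. We identify exactly when the dependence on $n$ disappears. Second, phase transitions in filtering have been found in particular models by Rebeschini and van Handel (2015) and Kim and Lamacraft (2024). Our hard models share their mechanism with the tree model of the latter, with random tree codes, and with the random scenery of van Handel (2012). The comparison of two rates also recalls the data-rate theorem of control (Nair and Evans, 2004). To our knowledge, the general threshold and the two exact formulas are new.

Section 2 treats the Markov approximation and section 3 the cost of estimation. Section 4 gives two applications and section 5 discusses limitations. The main proofs are in the appendices.

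## 2. One-step-ahead surrogate likelihood

### 2.1. Large-scale models: setup and assumptions

A model consists of a stationary Markov chain $(X_t)_{t\in\mathbb Z}$ on a standard Borel space, with kernel $P$ and invariant law $\mu$, and a measurable map $a$ giving $M$ aggregates. The data are

$$Y_t=a(X_t)+\epsilon_t,\qquad \epsilon_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\Sigma),\tag{1}$$

where the errors are independent of the chain and $\Sigma$ is known and positive definite. We write $\|\cdot\|_\alpha$ for the $L^\alpha(\mu)$ norm and $I$ for mutual information. Other notation is listed in appendix A.

For $C,R>0$ and $K\ge1$, let $\mathcal M(C,R,K)$ be the class of models with $\sup_x\|a(x)\|\le K$ that satisfy, for all $k,T\ge1$ and $f\in L^2(\mu)$,

$$\|P^kf-\mu(f)\|_2\le Ke^{-k/K}\|f\|_2,\tag{A1}$$

$$\|P^kf\|_2\le K\big(e^{-kR/2}\|f\|_2+\|f\|_1\big),\tag{A2}$$

$$I(X_{1:T};Y_{1:T})\le CT+K.\tag{A3}$$

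The size of the state space is unrestricted.

Condition (A1) asks for geometric decay of correlations at some rate. If that decay is $r^k$, then (A2) holds with $R=2\ln(1/r)$. The best $R$ can be much larger, since the $L^1$ term absorbs any fixed number of slow modes with bounded eigenfunctions.

The factor 2 has a simple meaning. A density that is uniform on a set of probability $e^{-H}$ holds $H$ nats and has $L^2$ norm $e^{H/2}$. Condition (A2) therefore says that a concentrated belief about the state loses at least $R$ nats per period.

### 2.2. Validity of the Markov approximation

Let $p$ be the density of $Y_{1:T}$, and let $p^{(k)}$ be the approximation that conditions each observation on at most $k$ lags. The conditional differential entropies $h_k=h(Y_{k+1}\mid Y_{1:k})$ decrease to a finite limit $h_\infty$. Define

$$\delta_k=h_k-h_\infty=I(Y_{k+1};Y_{\le0}\mid Y_{1:k}).$$

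Since $D_{KL}[p\,\|\,p^{(k)}]=\sum_{k\le j<T}(h_k-h_j)$, we have

$$D_{KL}[p\,\|\,p^{(k)}]\le T\delta_k,\qquad \lim_{T\to\infty}T^{-1}D_{KL}[p\,\|\,p^{(k)}]=\delta_k.\tag{2}$$

No $k$-lag surrogate has a smaller divergence than $p^{(k)}$. So $\delta_k$ is the loss per observation that remains with unlimited training data.

**Theorem 1.** *For all $C,R>0$,*

$$\sup_K\ \lim_{k\to\infty}\ \sup_{\mathcal M(C,R,K)}\delta_k=(C-R)_+.$$

*If $C<R$, there is a constant $c=c(C,R,K,\Sigma)$ such that $\delta_k\le ce^{-k/c}$ for every $k$ and every model in $\mathcal M(C,R,K)$.*

**Proof.** The upper bounds are proved in appendix B and the lower bound in appendix C.

### 2.3. A kernel surrogate

Let $w(y\mid a)$ be the $\mathcal N(a,\Sigma)$ density. Simulate $S$ independent stationary runs of length $k+1$, with aggregates $a^s_t$. For $0\le j\le k$, set

$$\hat p_{j+1}(y_{1:j+1})=\frac1S\sum_{s=1}^S\prod_{t=1}^{j+1}w(y_t\mid a_t^s),\qquad \hat p(y_{1:T})=\prod_{t=1}^T\frac{\hat p_{j_t+1}(y_{t-j_t:t})}{\hat p_{j_t}(y_{t-j_t:t-1})},\tag{3}$$

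where $j_t=\min(k,t-1)$ and $\hat p_0=1$. Each factor is a kernel regression estimate of the predictive density, with a radial basis function kernel on the lags.

**Corollary.** *If $C<R$, a choice $k=O(\ln S)$ gives $E\,D_{KL}[p\,\|\,\hat p]\le cTS^{-1/c}$ for all $T$ and $S$, uniformly over $\mathcal M(C,R,K)$.*

**Proof.** Let $\overline w$ and $\underline w$ be the supremum and infimum of $w(\cdot\mid a)$ over $\|a\|\le K$, and put $\chi=\int\overline w^2/\underline w\in(1,\infty)$. The estimate $\hat p_{j+1}$ is unbiased, has variance at most $S^{-1}\prod_t\overline w(y_t)^2$, and is at least $\prod_t\underline w(y_t)$. Bounding the KL divergence by the chi-square divergence shows that its expected KL error is at most $\chi^{k+1}/S$.

By the chain rule, the same bound holds for each factor in (3). With (2), this gives

$$E\,D_{KL}[p\,\|\,\hat p]\le T(\delta_k+\chi^{k+1}/S).$$

Take $k=\lfloor\ln S/(2\ln\chi)\rfloor$ and apply Theorem 1. □

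## 3. Bayesian estimation under a computational constraint

Fix a prior density $\pi$ on $\Theta=[0,1]^d$. A family $(P_\theta,\mu_\theta,a_\theta)_{\theta\in\Theta}$ on a common state space is *admissible* if every member lies in $\mathcal M(C,R,K)$ and the densities of $Y_{1:T}$ satisfy

$$\int|p_\theta-p_{\theta'}|\,dy\le KT\|\theta-\theta'\|\qquad\text{for all }T.\tag{4}$$

An estimation method accesses the family through *calls*. A call chooses $\theta$ and requests either a draw from $\mu_\theta$, or one step of $P_\theta$ from any state the method chooses. It returns the new state and its aggregates. Calls may depend on the empirical data and on all earlier answers, and all other computation is free. This covers approximate Bayesian computation, indirect inference, neural and GP surrogates with active acquisition, and particle MCMC.

The method outputs a distribution $\hat\pi$ on $\Theta$. Its error is $E\,\mathrm{TV}(\hat\pi,\pi(\cdot\mid Y_{1:T}))$, where $\theta\sim\pi$ and $Y_{1:T}\sim p_\theta$. Let $N_T(K)\ge1$ be the least number of calls with which some method has error at most $\varepsilon$ on every admissible family.

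**Theorem 2.** *For all $C,R>0$ and $0<\varepsilon<1/2$,*

$$\sup_K\ \liminf_{T\to\infty}\frac{\ln N_T(K)}T=\sup_K\ \limsup_{T\to\infty}\frac{\ln N_T(K)}T=(C-R)_+.$$

*If $C<R$, then $N_T(K)\le c(T/\varepsilon)^c$ with $c=c(C,R,K,\Sigma,d)$. This bound is achieved by the surrogate (3), trained on a grid of parameters with $O(\ln(T/\varepsilon))$ lags before the empirical data are seen.*

**Proof.** See appendices B and C.

Below the threshold, short forward runs suffice, and the surrogate can be reused on other datasets. Above it, no choice of summaries, architecture or acquisition rule avoids an exponential cost. The hard models have states of only $O(T)$ bits.

## 4. Applications

### 4.1. Checking the condition with a trained predictor

Take any predictor of $Y_t$ from finitely many lags, such as the GP mean of Barde (2024), and let $\Omega$ be its mean squared error matrix under (1). The Gaussian law maximizes entropy for given second moments, so

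$$I(X_{1:T};Y_{1:T})=h(Y_{1:T})-Th(\epsilon_1)\le\frac T2\ln\frac{\det\Omega}{\det\Sigma}+O(1).$$

Hence (A3) holds with $C=\frac12\ln(\det\Omega/\det\Sigma)$. With $r=e^{-R/2}$, the condition $C<R$ becomes

$$r^4\det\Omega<\det\Sigma.\tag{5}$$

The predictor need not be correctly specified. Given $r$, a first-order surrogate can thus certify that a higher-order one will converge at a rate independent of the size of the model.

### 4.2. Populations of agents and the choice of lags

If agents evolve independently, each with one-period maximal correlation at most $r<1$, the whole population has the same property (Witsenhausen, 1975). Conditions (A1) and (A2) then hold with $R=2\ln(1/r)$ for any number of agents. For continuous-time logit (Glauber) dynamics on a network, Dobrushin's weak interaction condition gives a spectral gap independent of the population size (Wu, 2006). In both cases the aggregates may be arbitrary bounded functions of the state, including threshold rules.

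The number of lags is often chosen from the autocorrelation function, as in Tsampourakis and Elvira (2026). Theorem 1 shows that this is not safe on its own. In the models of appendix C, the autocorrelations of every function of the state decay at least as fast as $Kr^k$, yet the loss from any prescribed number of lags can be close to $C-R$.

## 5. Conclusion

The adequacy of a finite-lag surrogate and the cost of black-box Bayesian estimation are governed by the same quantity, $(C-R)_+$. Where it is positive, the failure of the surrogate reflects a difficulty shared by all simulation-based methods.

The results have limits. They assume bounded aggregates and known Gaussian measurement error, and they count a stationary draw as one call, so burn-in is not charged. The polynomial in Theorem 2 may have a large degree, and it is proved for the kernel surrogate (3), not for a Gaussian predictive density. The lower bounds are worst-case statements, so a particular model with $C>R$ may still be easy. Two questions remain open: the subexponential cost at $C=R$, and whether the exponent $C-R$ can be attained when all calls precede the data.

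## Appendix A. Summary of notation

| Symbol | Definition |
|---|---|
| $T,\ k,\ S$ | Series length, number of lags, number of runs |
| $C,\ R$ | Rates at which information is observed and erased |
| $\overline w,\ \underline w,\ \chi$ | Envelopes of the error density, and $\int\overline w^2/\underline w$ |
| $\alpha,\ \beta$ | An exponent in $(1,2)$, and $\beta=1-1/\alpha$ |
| $c$ | A constant that may change from line to line |

Constants may depend on $C,R,K,\Sigma,d$ and on auxiliary numbers fixed in a proof. They never depend on the particular model.

## Appendix B. Proofs of the upper bounds

For $y=(y_1,\dots,y_m)$, define the positive operator

$$L_yh(x)=E\Big[h(X_m)\prod_{t=1}^mw(y_t\mid a(X_t))\ \Big|\ X_0=x\Big].$$

It satisfies

$$L_{(y,y')}=L_yL_{y'},\qquad\int L_yh\,dy=P^mh,\qquad\int\|L_yh\|_1\,dy\le\|h\|_1.\tag{6}$$

Moreover $p(y)=\mu(L_y1)$, and $L_y1/p(y)$ is the $\mu$-density of $X_0$ given $Y_{1:m}=y$.

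We first prove a two-norm inequality of the type introduced by Lasota and Yorke (1973), averaged over the observations. We then combine it with an overlap estimate, following the pattern of Hairer and Mattingly (2011).

**Lemma 1.** *Under (A2), for each $\alpha\in(1,2)$ and all $m\ge1$,*

$$\|P^mf\|_\alpha\le c\big(e^{-m\beta R}\|f\|_\alpha+\|f\|_1\big).$$

**Proof.** We use the Marcinkiewicz argument. Assume $f\ge0$ and $\|f\|_1=1$, and put $A=e^{mR}$. Split $f$ at the level $At$. Markov's inequality for the upper part, and Chebyshev's inequality with (A2) for the lower part, give

$$\mu(P^mf>2t)\le\frac{\mu(f1_{f>At})}t+\frac{2K^2\big(A^{-1}\mu(f^21_{f\le At})+1\big)}{t^2}.$$

Multiply by $t^{\alpha-1}$ and integrate over $t\ge1$. By Fubini's theorem, the result is at most

$$\Big(\frac1{\alpha-1}+\frac{2K^2}{2-\alpha}\Big)A^{1-\alpha}\|f\|_\alpha^\alpha+\frac{2K^2}{2-\alpha}.$$

The range $t<1$ contributes at most 1. Hence $\|P^mf\|_\alpha^\alpha\le c(A^{1-\alpha}\|f\|_\alpha^\alpha+1)$. □

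In Lemmas 2–4 we assume $I(X_0;Y_0)\le C$ in place of (A3). Lemma 5 removes this restriction.

**Lemma 2.** *Let $\gamma>C-R$ with $\gamma\ne0$. There are $\alpha\in(1,2)$, independent of the model, and a norm $\|\cdot\|_*\ge\|\cdot\|_\alpha$ with $\|1\|_*\le c$, such that for blocks $y$ of any length $m$,*

$$\int\|L_yh\|_*\,dy\le c\big(e^{m\beta\gamma}\|h\|_*+e^{m\beta\gamma_+}\|h\|_1\big).\tag{7}$$

**Proof.** Fix $\zeta>0$ with $C+3\zeta-R<\gamma$. Let $q$ be the density of $Y_0$, and let $i(x)=D_{KL}[w(\cdot\mid a(x))\,\|\,q]$. Then $0\le i\le\ln\chi$ and $\mu(i)\le C$. Put $\xi_t=i(X_t)-C-\zeta$.

*Step 1: a weight that absorbs bursts of information.* We use Theorem 1 of Fan et al. (2021). For a stationary chain with $\|P-\mu\|_{2\to2}=\lambda<1$, and a function with range of length $b$, the centred sum of $n$ terms has moment generating function at most $\exp\big(\frac{1+\lambda}{1-\lambda}nb^2s^2/8\big)$ at $s$.

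By (A1), a fixed power of $P$ has $\lambda\le1/2$. Splitting the sum into residue classes and applying Hölder's inequality gives $Ee^{s(\xi_1+\dots+\xi_n)}\le e^{-ns\zeta+cns^2}$. Fix $s>0$ so that this is at most $e^{-ns\zeta/2}$, and define

$$\psi_t=\sup_{n\ge0}\sum_{j=t-n+1}^t\xi_j,\qquad\omega(x)=E[e^{s\psi_0}\mid X_0=x].$$

Then $\omega\ge1$, and summing over $n$ gives $\mu(\omega)\le c$. Since $\psi_0+\sum_{t=1}^m\xi_t\le\psi_m$, the Markov property gives, for every $g\ge0$,

$$E\big[\omega(X_0)e^{s\sum_{t=1}^m\xi_t}g(X_m)\big]\le E\big[e^{s\psi_m}g(X_m)\big]=\mu(\omega g).$$

Thus $J=\omega(X_0)e^{s\sum_{t=1}^m\xi_t}/\omega(X_m)$ satisfies $E[J\mid X_m]\le1$.

*Step 2: the norm.* For $Y\sim w(\cdot\mid a(x))$, the variable $Z=\ln(w(Y\mid a(x))/q(Y))$ has mean $i(x)$ and satisfies $|Z|\le c(1+\|Y\|)$. Hence $Ee^{uZ}\le1+ui(x)+cu^2$ for $0<u\le1$. For $\alpha$ close enough to 1, it follows that

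$$\|w(\cdot\mid a(x))/q\|_{L^\alpha(q)}\le e^{\beta(i(x)+\zeta)}.\tag{8}$$

Fix such an $\alpha$ that also satisfies $\alpha-1\le s/2$ and $\beta R\le s\zeta/2$. Set $\|h\|_*=\|\omega^{\beta/s}h\|_\alpha$. Then $\|1\|_*^\alpha\le\mu(\omega)\le c$.

*Step 3: one block.* Let $g=\omega^{\beta/s}|h|$. By Minkowski's inequality and (8), the function $y\mapsto\omega(x)^{\beta/s}L_yh(x)/q^{\otimes m}(y)$ has $L^\alpha(q^{\otimes m})$ norm at most

$$e^{m\beta(C+2\zeta)}E[J^{\beta/s}g(X_m)\mid X_0=x].$$

By Jensen's inequality and Fubini's theorem, $\int\|L_yh\|_*\,dy$ is at most the $L^\alpha(\mu)$ norm of this expression. Since $\beta/s\le1/2$,

$$J^{\beta/s}\le e^{m\beta\zeta}\big(1+e^{-ms\zeta/2}J^{1/2}\big).$$

Step 1 gives $E[J^{\alpha/2}g(X_m)^\alpha]\le\|g\|_\alpha^\alpha$. Using Lemma 1, we obtain

$$\int\|L_yh\|_*\,dy\le e^{m\beta(C+3\zeta)}\big(\|P^mg\|_\alpha+e^{-m\beta R}\|g\|_\alpha\big)\le ce^{m\beta(C+3\zeta)}\big(e^{-m\beta R}\|g\|_\alpha+\|g\|_1\big).$$

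Splitting according to whether $\omega\le e^{mR}$, Hölder's and Markov's inequalities give $\|g\|_1\le e^{mR}\|h\|_1+ce^{-m\beta R}\|g\|_\alpha$. Therefore

$$\int\|L_yh\|_*\,dy\le ce^{m\beta(C+3\zeta-R)}\|h\|_*+c_m\|h\|_1,\tag{9}$$

where only $c_m$ depends on $m$.

*Step 4: iteration.* Choose $m_0$ for which the first coefficient in (9) is at most $e^{m_0\beta\gamma}$. Iterate (9) over blocks of length $m_0$ and one shorter block, using (6) for the $L^1$ terms. Summing the geometric series gives (7). □

**Lemma 3.** *Given $D$ and $m_1$, there are $m\ge m_1$ and $\kappa\in(0,1)$, independent of the model, with the following property. If $f\ge0$, $\|f\|_1=\|h\|_1=1$, $\mu(h_+)\ge1/2$ and $\|f\|_\alpha,\|h\|_\alpha\le D$, then over blocks of length $m$,*

$$\int\|L_y(h-\kappa f)\|_1\,dy\le1-\kappa/2.$$

**Proof.** For $g\in\{f,h_+\}$, truncation at a level $t$ and (A1) give

$$\|P^mg-\mu(g)\|_1\le Ke^{-m/K}t+2D^\alpha t^{1-\alpha}.$$

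Choose $t$, and then $m\ge m_1$, so that this is at most $1/48$. The set $\mathcal E=\{P^mh_+<1/4\}\cup\{P^mf>2\}$ then has $\mu(\mathcal E)\le5/48$.

Consider the probability measure $L_yf(x)\,\mu(dx)\,dy$. Its $x$-marginal has density $P^mf$, so it gives $\mathcal E$ probability at most $1/8$. Its $y$-marginal is a Gaussian mixture with bounded means. For a small enough $\kappa$, the event $\prod_t\overline w(y_t)/\underline w(y_t)\le1/(8\kappa)$ therefore has probability at least $7/8$. So, with probability at least $3/4$,

$$L_yh_+\ge\tfrac14\prod_t\underline w(y_t)\ge2\kappa\prod_t\overline w(y_t)\ge\kappa L_yf.$$

Finally,

$$|L_y(h-\kappa f)|\le L_y|h|+\kappa L_yf-2\min(L_yh_+,\kappa L_yf).$$

The right side integrates to at most $1+\kappa-3\kappa/2$. □

**Lemma 4.** *If $C<R$, then $\delta_k\le ce^{-k/c}$.*

**Proof.** Lemma 2 with $\gamma<0$ gives $B\ge1$ and $m_1$ such that, for every block length $m\ge m_1$,

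$$\int\|L_yh\|_*\,dy\le\tfrac12\|h\|_*+B\|h\|_1.\tag{10}$$

Take $m$ and $\kappa$ from Lemma 3 with $D=8B$. Put $z=\kappa/30$ and $V(h)=\|h\|_1+(z/B)\|h\|_*$. For bounded $h$ and bounded nonzero $f\ge0$, define

$$\Phi(h,f)=\Big(V(f)\inf_{u\in\mathbb R}V(h-uf)\Big)^{1/2}.$$

*Step 1: contraction.* We show that for some constant $\lambda<1$, over blocks of length $m$,

$$\int\Phi(L_yh,L_yf)\,dy\le\lambda\,\Phi(h,f).\tag{11}$$

The left side is unchanged when a multiple of $f$ is added to $h$. By the Cauchy–Schwarz inequality, it is therefore enough to find, for each $h\ne0$, a number $u$ with

$$\int V(L_y(h-uf))\,dy\cdot\int V(L_yf)\,dy\le\lambda^2V(h)V(f).\tag{12}$$

Call $g$ *regular* if $\|g\|_*\le8B\|g\|_1$. By (6) and (10), the ratio $\int V(L_yg)\,dy/V(g)$ is always at most $1+z$. If $g$ is not regular, it is at most $(1+5z)/(1+8z)$. So if $h$ or $f$ is not regular, (12) holds with $u=0$ and the factor $(1+z)(1+5z)/(1+8z)<1$.

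If both are regular, normalize them in $L^1$ and choose the sign of $h$ so that $\mu(h_+)\ge1/2$. Then $\|h-\kappa f\|_*\le16B$ and $\|h-\kappa f\|_1\le2$. Lemma 3 and (10) give

$$\int V(L_y(h-\kappa f))\,dy\le1-\kappa/2+10z\le(1-5z)V(h).$$

Hence (12) holds with the factor $(1-5z)(1+z)<1$. This proves (11).

*Step 2: merging of conditional laws.* Let $k=jm<t$. Fix $Y_{k+1:t}=y'$ and put $g=L_{y'}1/p(y')$. For $y$ of length $k$, write $u(y)=\mu(L_yg)$ and $v(y)=\mu(L_y1)$. Then $u$ is the density of $Y_{1:k}$ given $y'$.

The laws of $X_0$ given $Y_{1:t}$ and given $Y_{1:k}$ have densities $L_yg/u(y)$ and $L_y1/v(y)$. Let $\tau(y)$ be their total variation distance. For every real $b$, we have $|u-bv|\le\|L_yg-bL_y1\|_1$, and so

$$2u\tau=\|L_yg-(u/v)L_y1\|_1\le2\|L_yg-bL_y1\|_1.$$

Thus $(uv\tau)^{1/2}\le\Phi(L_yg,L_y1)$. Iterating (11) yields

$$\int(uv\tau)^{1/2}dy\le c\lambda^j\|g\|_*^{1/2}.$$

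Also $u/v=E[g(X_k)\mid Y_{1:k}=y]$, so Jensen's inequality gives $\int u^\alpha v^{1-\alpha}dy\le\|g\|_*^\alpha$. Put $\vartheta=(2\alpha-2)/(2\alpha-1)$. By Hölder's inequality,

$$\int u\tau\,dy\le\int u\tau^{\vartheta/2}dy=\int(uv\tau)^{\vartheta/2}(u^\alpha v^{1-\alpha})^{1-\vartheta}dy\le c\lambda^{j\vartheta}\|g\|_*.$$

The average of $\|g\|_*$ over $y'$ is $\int\|L_{y'}1\|_*\,dy'$, which is at most $c$ by (7). Hence $E\tau\le c\lambda^{j\vartheta}$, uniformly in $t$.

*Step 3: entropy.* The densities of $Y_0$ given $Y_{1:t}$ and given $Y_{1:k}$ differ by at most $\tau\overline w$, and both are at least $\underline w$. Their KL divergence is therefore at most $\chi\tau^2$. By stationarity,

$$h_k-h_t=h(Y_0\mid Y_{1:k})-h(Y_0\mid Y_{1:t})\le c\lambda^{j\vartheta}.$$

Let $t\to\infty$. Monotonicity of $\delta_k$ covers the values of $k$ that are not multiples of $m$. □

**Lemma 5.** *Lemma 4 holds throughout $\mathcal M(C,R,K)$. In addition, for each $\gamma>(C-R)_+$ there is $\alpha\in(1,2)$ such that, throughout this class and for blocks of any length $m$,*

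$$\int\|L_y1\|_\alpha\,dy\le ce^{m\beta\gamma}.\tag{13}$$

**Proof.** Treat $b$ consecutive periods as one period. The new model satisfies (A1) and (A2) with $bR$ in place of $R$ and a larger $K$. By (A3), its one-period information is at most $bC+K$.

If $C<R$, choose $b$ with $bC+K<bR$ and apply Lemma 4. The loss of the new model at lag $k$ is $\sum_{j=kb}^{kb+b-1}\delta_j\ge\delta_{kb}$, which gives the first claim.

For (13), choose $b$ with $bC+K-bR<b\gamma$. Lemma 2 gives the bound when $b$ divides $m$. The left side is nondecreasing in $m$, because $L_y1=\int L_{(y,y')}1\,dy'$. □

Above the threshold we use the bootstrap particle filter (Gordon et al., 1993). The next estimate follows the principle that importance sampling needs a sample size exponential in the relevant information (Chatterjee and Diaconis, 2018).

**Lemma 6.** *Under (13), the likelihood estimate $\hat p(y)$ of a bootstrap filter with $n$ particles satisfies*

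$$\int E|\hat p(y)-p(y)|\,dy\le cT(e^{\gamma T}/n)^\beta.$$

**Proof.** Write $w_t=w(y_t\mid a(\cdot))$. At time $t$, the filter draws $X_t^1,\dots,X_t^n$ independently from $\eta_t$, where $\eta_1=\mu$ and $\eta_{t+1}\propto\sum_iw_t(X_t^i)P(X_t^i,\cdot)$. It sets $Z_0=1$, $Z_t=Z_{t-1}n^{-1}\sum_iw_t(X_t^i)$ and $\hat p=Z_T$. Induction on $t$ gives the usual unbiasedness identity

$$E[Z_{t-1}\eta_t(f)]=E\Big[f(X_t)\prod_{j<t}w_j(X_j)\Big].\tag{14}$$

Let $b_t=w_t\,L_{y_{t+1:T}}1$, so that $b_T=w_T$ and $b_t=w_tPb_{t+1}$. Then $W_t=Z_{t-1}n^{-1}\sum_ib_t(X_t^i)$ is a martingale from $W_0=p(y)$ to $W_T=\hat p(y)$.

For independent centred variables and $1\le\alpha\le2$, we have $E|\sum_i\xi_i|^\alpha\le2\sum_iE|\xi_i|^\alpha$ (von Bahr and Esseen, 1965). Applying this conditionally on the past gives

$$E|W_t-W_{t-1}|\le4n^{-\beta}E\big[Z_{t-1}\,\eta_t(b_t^\alpha)^{1/\alpha}\big].$$

Now integrate over $y_{1:t-1}$, on which $b_t$ does not depend. By (14), weighting by $Z_{t-1}$ gives a probability measure on the particles and $y_{1:t-1}$ under which $\eta_t$ has mean $\mu$. Jensen's inequality bounds the integral by $4n^{-\beta}\|b_t\|_\alpha$. Finally, use $w_t\le\overline w(y_t)$, integrate over $y_{t:T}$ with (13), and sum over $t$. □

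**Proof of the upper bounds in Theorem 1.** The exponential bound is in Lemma 5. For the other bound, note that a probability density $g$ satisfies $\mu(g\ln g)\le\beta^{-1}\ln\|g\|_\alpha$. The chain rule argument of Sharan et al. (2018), followed by Jensen's inequality and (13), gives

$$k\delta_k\le\sum_{j<k}\delta_j=I(Y_{\le0};Y_{1:k})\le I(X_0;Y_{1:k})\le\frac1\beta\ln\int\|L_y1\|_\alpha\,dy\le k\gamma+c.$$

Divide by $k$, let $k\to\infty$, and then let $\gamma\downarrow(C-R)_+$. □

**Proof of the upper bounds in Theorem 2.** Let $\hat\pi\propto\pi(\theta)\hat p_\theta(Y_{1:T})$ for any positive likelihood estimate. Comparing normalized and unnormalized posteriors shows that the error is at most

$$\int\pi(\theta)\int E|\hat p_\theta(y)-p_\theta(y)|\,dy\,d\theta.$$

Divide $\Theta$ into at most $c(T/\varepsilon)^d$ cells of diameter at most $\varepsilon/(2KT)$. On each cell, use the estimate computed at its centre. By (4), it suffices to have $L^1$ error $\varepsilon/2$ at each centre.

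By Lemma 6, this takes $e^{\gamma T}$ times a polynomial number of calls, for any $\gamma>(C-R)_+$. If $C<R$, the Corollary and Pinsker's inequality show that (3) achieves it with $S$ polynomial in $T/\varepsilon$ and $k=O(\ln S)$. □

## Appendix C. Proofs of the lower bounds

We construct a chain that mixes at rate $R$ while using only slightly more than $R$ nats of randomness per period. Call a time $t\ge1$ *fresh* if $X_t\notin\{X_1,\dots,X_{t-1}\}$.

**Lemma 7.** *Let $R>0$ and $0<\zeta<1$. There are an integer $\ell$ and finite groups $G$, with $\ln|G|$ within $O(1)$ of any large prescribed number, that carry stationary chains $X_t=(g_t,U_t)$ on $G\times\{0,\dots,\ell\}$ with the following properties.*

1. *$\|P^kf-\mu(f)\|_2\le e^{-(k-\ell)R/2}\|f\|_2$ for all $k$.*
2. *The entropy rate is at most $R+2\zeta$. The probability of the realized path satisfies $-\ln\Pr(X_{1:T})\le\ln|G|+(R+2\zeta)T+o_P(T)$, uniformly in $G$.*
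3. *Time $t$ is fresh with probability at least $1-\zeta^2-t/|G|$.*
4. *The element $g_1$ is uniform, and is independent of $(U_t)$ and of the increments $(g_{t-1}^{-1}g_t)_{t\ge2}$.*

**Proof.** We use the graphs of Lubotzky et al. (1988). Let $D-1$ be a prime congruent to 1 modulo 4, and let $n$ be a large prime congruent to 1 modulo $4(D-1)$. Then $G=\mathrm{PSL}_2(\mathbb F_n)$ has a symmetric set of $D$ generators whose random walk operator has norm at most $\lambda=2\sqrt{D-1}/D$ on functions of mean zero. Since $|G|=n(n^2-1)/2$, the prime number theorem for arithmetic progressions gives the stated sizes.

Put $m=\lfloor2\ln(1/\lambda)/R\rfloor$, so that $\lambda\le e^{-mR/2}$. Choose $D$ large enough that $(\ln D)/m\le R+\zeta$ and $\lambda/(1-\lambda)\le\zeta^2$.

The clock $U_t$ resets to 0 with probability $\rho$, and otherwise equals $\min(U_{t-1}+1,\ell)$, where $\ell$ is a multiple of $m$. A *tick* occurs when $m$ divides $U_t$. At a tick, $g_t$ is $g_{t-1}$ multiplied on the right by a uniform generator. Otherwise $g_t=g_{t-1}$. Starting from the product of the uniform law and the stationary law of the clock gives property 4.

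The stationary probability of a tick is at most $\rho/(1-(1-\rho)^m)+(1-\rho)^\ell$. This tends to $1/m$ as $\ell\to\infty$ and then $\rho\to0$. Fix $\rho$ and $\ell$ so that

$$H(\rho)+\Pr(\text{tick})\ln D\le R+2\zeta,$$

where $H$ is binary entropy. Property 2 follows from the ergodic theorem for the clock, whose law does not depend on $G$.

Functions of $U$ alone, and functions with mean zero in $g$ for each $U$, form orthogonal $P$-invariant subspaces. On the first, $P^k=\mu$ for $k\ge\ell$, because $U_t$ is determined by the last $\ell$ reset decisions. Every $m$ consecutive periods contain a tick, so on the second subspace $P^k$ has norm at most $\lambda^{\lfloor k/m\rfloor}$. This proves property 1.

The clock increases strictly between ticks. A state can therefore recur only if the walk returns to its position $j\ge1$ ticks earlier. Given the clock, this has probability at most $|G|^{-1}+\lambda^j$. Summing over $j<t$ proves property 3. □

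Now let $C>R$, fix $0<\eta<C-R$, and take $\zeta$ small. Choose a compactly supported law $\nu$ on $\mathbb R^M$ with $I(a;a+\epsilon_1)=C-\zeta$ for $a\sim\nu$. A suitably scaled uniform law on a ball will do. Let $q$ be the density of $a+\epsilon_1$.

A *table* $A$ assigns independent values with law $\nu$ to the states of the chain in Lemma 7. For the model with $a=A$,

$$I(X_0;Y_0)\le\sum_x\mu(x)D_{KL}[w(\cdot\mid A(x))\,\|\,q].$$

The right side has mean $C-\zeta$ and variance $O(1/|G|)$. Also $I(X_{1:T};Y_{1:T})\le TI(X_0;Y_0)$, since the errors are independent. With probability tending to one as $|G|\to\infty$, the model therefore lies in $\mathcal M(C,R,K)$, for a $K$ that does not depend on $G$.

**Proof of the lower bound in Theorem 1.** Fix $k$ and treat $A$ as random. Write $p_A$ for the density of $Y_{1:k+1}$ given $A$. Two independent paths of length $k+1$ share a state with probability at most $(k+1)^2/|G|$, and disjoint paths read independent entries of $A$. Hence

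$$I(A;Y_{1:k+1})\le\int\frac{\mathrm{Var}\,p_A(y)}{E\,p_A(y)}\,dy\le\frac{(k+1)^2\chi^{k+1}}{|G|}.$$

Given $X_{1:k+1}$ and $Y_{1:k}$, the variable $Y_{k+1}$ has density $q$ if time $k+1$ is fresh, and this density has entropy $h(\epsilon_1)+C-\zeta$. Otherwise its entropy is at least $h(\epsilon_1)$. As $|G|\to\infty$, property 3 gives

$$h(Y_{k+1}\mid Y_{1:k},A)\ge h(Y_{k+1}\mid Y_{1:k})-I(A;Y_{1:k+1})\ge h(\epsilon_1)+(1-\zeta^2)(C-\zeta)-o(1).$$

For every table, property 2 gives $h_\infty\le h(\epsilon_1)+R+2\zeta$. For small $\zeta$ and large $G$, the average of $\delta_k$ over tables is therefore at least $C-R-\eta/2$.

Since $\delta_k\le\ln\chi$, tables outside the class contribute $o(1)$ to this average. Some model in $\mathcal M(C,R,K)$ thus has $\delta_k\ge C-R-\eta$, and $K$ does not depend on $k$. □

**Proof of the lower bound in Theorem 2.** Require $(3+C)\zeta<\eta/2$ and $6\zeta<1/2-\varepsilon$. Choose $G$ with

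$$\ln|G|=(C-R-\eta/2)T+O(1).$$

Take a Lipschitz function $\varphi:\Theta\to[-1,1]$ for which $\Theta_0=\{\varphi=-1\}$ and $\Theta_1=\{\varphi=1\}$ each have prior mass in $[1/2-\zeta,1/2]$. A steep ramp at a median of the first coordinate will do. Draw independent tables $A_0$ and $A_1$, use the same chain for every $\theta$, and set

$$a_\theta=(-\varphi(\theta))_+A_0+\varphi(\theta)_+A_1.$$

Scaling down the signal cannot increase information in a Gaussian channel. Condition (4) follows, for large $K$, by conditioning on the path and comparing Gaussian means. The family is thus admissible with probability $1-o(1)$, for a $K$ independent of $T$.

Let $\Theta_*$ be whichever of $\Theta_0,\Theta_1$ contains the true parameter, or the empty set if neither does. Expectations below include the tables.

*Step 1: the exact posterior finds $\Theta_*$.* Define

$$Z(A,y)=\sum_{x_{1:T}}\Pr(x_{1:T})\prod_{t\text{ fresh for }x_{1:T}}\frac{w(y_t\mid A(x_t))}{q(y_t)}.$$

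For each fixed $y$, this has mean 1 over tables. If $\theta\in\Theta_0$, the data are independent of $A_1$, so $Z(A_1,Y_{1:T})>T$ has probability at most $1/T$.

If $\theta\in\Theta_1$, keep only the true path in the sum. By property 3 and Markov's inequality, it has at least $(1-\zeta)T$ fresh times with probability at least $1-\zeta-o(1)$. Given the path, the logarithms of the factors are i.i.d. with mean $C-\zeta$ and finite variance. On this event, property 2 gives

$$\ln Z(A_1,Y_{1:T})\ge\big((1-\zeta)(C-\zeta)-R-2\zeta\big)T-\ln|G|-o_P(T),$$

and the right side grows linearly in $T$.

The test $Z(A_1,Y_{1:T})>T$ therefore names the set containing $\theta$ with probability at least $1-3\zeta-o(1)$. The Bayes rule does at least as well, so

$$E\,\pi(\Theta_*\mid Y_{1:T})=E\sum_{b=0,1}\pi(\Theta_b\mid Y_{1:T})^2\ge\Big(E\max_b\pi(\Theta_b\mid Y_{1:T})\Big)^2\ge1-6\zeta-o(1).\tag{15}$$

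*Step 2: a method with $N$ calls does not.* Give the method the kernel $P$, and let each call reveal both tables at one state of its choice. This can only help it.

Consider an auxiliary experiment in which the data are generated along a path $X_{1:T}$ from a third independent table $A_2$. The method still reads $A_0$ and $A_1$. Let $\hat\pi^\circ$ be its output.

Given the path, the law of these data depends only on which times share a state, and this does not involve $g_1$. By property 4, each $g_t$ is uniform and independent of everything the method sees. The method therefore reads a state on the path with probability at most $NT/|G|$.

Now overwrite $A_b$ with $A_2$ on the states of the path. This produces exactly the joint law of tables and data for $\theta\in\Theta_b$. The output is unchanged unless the method read a state on the path. Since $\pi(\Theta_b)\le1/2$,

$$E\,\hat\pi(\Theta_*)\le\sum_{b=0,1}\pi(\Theta_b)\Big(E\,\hat\pi^\circ(\Theta_b)+\frac{NT}{|G|}\Big)\le\frac12+\frac{NT}{|G|}.\tag{16}$$

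If $N\le e^{(C-R-\eta)T}$, then (15) and (16) show that the average error over tables is at least $1/2-6\zeta-o(1)$. Inadmissible families contribute $o(1)$. For all large $T$, some admissible family therefore has error above $\varepsilon$. Letting $\eta\downarrow0$ completes the proof. □
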